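\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\sP}{\mathsf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\tO}{\widetilde O}
\newcommand{\head}[1]{\medskip\noindent\textit{#1.~}}
\begin{document}

\title{Pairing and the Spectral Edge of the Embedded GUE with $m\le 2k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ground state of the embedded Gaussian Unitary Ensemble of $m$ spinless fermions or bosons with a random $k$-body potential, for fixed $2\le k<m\le 2k$ and a number of single-particle states tending to infinity. One case in this range is exceptional. For $m=4$, $k=2$ we prove that the level density vanishes quadratically at its edges, and that the lowest levels are asymptotically an affine function of sums of two levels of the two-body potential. Each corresponding eigenstate keeps a weight $Z=3-9\pi(4-\pi)/[4(3\pi-8)^2]\approx0.011$ on a product of two pairs. The ground-state energy has Tracy--Widom fluctuations of order $N^{-1/3}$ in the many-body dimension $N$, and the low-lying levels do not follow the Airy process. The same holds with $Z\approx0.753$ for four spin-$\frac12$ fermions of total spin zero interacting in the singlet channel. In all other spinless cases in the range, the edge is a square root and the ground-state occupation of every eigenstate of the $k$-body potential tends to zero.
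\end{abstract}
\maketitle

\noindent\textit{Introduction.~}Random Matrix Theory makes predictions for the ends of a spectrum as well as for its middle. In the Gaussian Unitary Ensemble (GUE) of dimension $N$ the level density vanishes like a square root, the extreme levels form the Airy process on the scale $N^{-2/3}$ \cite{tw}, and the eigenvectors have no structure. It is less clear what to expect of a many-particle system, whose forces involve only a few particles at a time. The standard test is provided by the embedded ensembles of Mon and French \cite{mon}, where $m$ particles in $l$ single-particle states feel a random $k$-body potential. Benet, Rupp and Weidenm\"uller \cite{brw} placed the end of the semicircular regime at $2k=m$. Small and M\"uller \cite{sm} used particle diagrams to compute the moments up to the eighth for fixed $m,k$ and $l\to\infty$, and found this threshold in each of them.

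Finitely many moments do not determine the ground state, and work on it has been largely numerical. Bohigas and Flores \cite{bf} observed that low-lying levels fluctuate much more than in the canonical ensembles. Recent simulations show a crossover from a nearly Gaussian to the Tracy--Widom law as $k/m$ grows \cite{carro,chavda}. For rotationally invariant ensembles Johnson, Bertsch, Dean and Talmi \cite{jbdt} suggested that the two-body nature of a random force is enough to produce pairing, a proposal that has been debated since \cite{zay,white}.

Here we analyze the edge throughout the semicircular domain and on its boundary, $2\le k<m\le2k$, as $l\to\infty$. Theorem~\ref{t:edge} shows that the edge is a square root, with no condensation into $k$-body eigenstates, unless $(m,k)=(4,2)$. Theorem~\ref{t:pair}, our main result, shows that the low-lying states of four particles with two-body forces keep a finite paired component, and determines the joint law of their energies.

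For \emph{independent} GUE matrices acting on subsets of distinguishable particles, the limiting density \cite{ml} and the limits of the extreme eigenvalues \cite{cgv} are known. For $m<2k$ the position of our edge also follows from \cite{bbv}. These results do not resolve individual levels. The closest precedent for Theorem~\ref{t:pair} is due to Lee and Schnelli \cite{ls}. They showed that a Wigner matrix plus a strong independent diagonal matrix, whose density decays convexly, has partially localized extreme eigenvectors. A related dichotomy occurs for random walks on free products \cite{cart}. In our problem nothing is added or tuned, and one matrix with about $N$ entries acts on every pair of particles.

Our method sorts the diagrams of the ensemble average by their order in $l$, as in \cite{sm}, but does so in operator norm, which controls products of growing length. We combine this with an identity of the non-backtracking type used in \cite{bc}, and with a block estimate modeled on Haagerup's inequality for free products \cite{haag}.

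\head{The Embedded GUE}Let $\cH_j$ be the antisymmetric (fermions) or symmetric (bosons) part of $(\mathbb C^l)^{\otimes j}$. Fix $2\le k<m\le2k$ and put $n=\dim\cH_k\asymp l^k$. Let $v$ be a GUE matrix on $\cH_k$ whose entries have variance $1/n$, with eigenvalues $d_1\ge\dots\ge d_n$ and eigenvectors $u_a$. The potential on $\cH_m$ is
\begin{equation}\label{e:V}
V=\sum_{|S|=k}v_S=\sum_a d_a\cN_a,\qquad \cN_a=\psi_a^\dagger\psi_a .
\end{equation}
Here $v_S$ acts on the particles in $S$ and $\psi_a^\dagger$ creates the state $u_a$. This is the potential of \cite{sm} divided by $\sqrt n$. We take as Hamiltonian $-V$, which has the same law. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $V$ are then binding energies, and the first of the unit eigenvectors $\Psi_1,\dots,\Psi_N$ is the ground state. All limits refer to $l\to\infty$, and $C,c$ denote positive constants independent of $l$.

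It is useful to write $V$ as a compression. For $m<2k$ put
\[
\cK=\cH_k\otimes\cH_{m-k},\qquad \hat v=v\otimes1,\qquad p=\tbinom mk .
\]
For $m=2k$ let $F$ exchange the factors of $\cH_k\otimes\cH_k$, let $\cK$ be the eigenspace of $F$ containing $\cH_m$, and put
\[
\hat v=v\otimes1+1\otimes v,\qquad p=\tfrac12\tbinom{2k}k .
\]
Operators on $\cK$ are extended by zero to the tensor product. If $\Pi$ is the projection onto $\cH_m$, then
\begin{equation}\label{e:comp}
V=p\,\Pi\hat v\Pi\quad\text{on the range of }\Pi .
\end{equation}
Grouping permutations by the number $j$ of particles that they exchange between the two factors gives
\begin{equation}\label{e:Pi}
\Pi=\tbinom mk^{-1}\sum_{j=0}^{m-k}(\pm1)^j\tbinom kj\tbinom{m-k}jX_j ,
\end{equation}
where $X_j$ is the compression to $\cH_k\otimes\cH_{m-k}$ of such an exchange and the lower sign is for fermions.

We also treat the \emph{singlet ensemble}, a unitary version of a model in \cite{kpj}. It consists of four spin-$\frac12$ fermions in $l$ orbitals with total spin zero, where $v$ is a GUE matrix on the spin-singlet pair states and vanishes on the triplet states. Take the bosonic $\cK$ for $(m,k)=(4,2)$, with projection $\Pi_{\rm b}=(1+2X_1)/3$. For $\phi\in\cK$ let $\iota\phi$ be the antisymmetric projection of $\phi\otimes\Sigma$, where $\Sigma$ is the product of the spin singlets on $12$ and $34$. The permutations of $\Sigma$ span the spin states of total spin zero. Hence $\iota$ maps onto the state space, and there $V=3\iota\hat v\iota^*$. The exchange of spins $2$ and $3$ has expectation $\frac12$ in $\Sigma$, so
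\[
\iota^*\iota=(1-X_1)/3=(1-\Pi_{\rm b})/2 .
\]
Thus $\sqrt2\,\iota$ identifies $V$ with (\ref{e:comp}) for $\Pi=1-\Pi_{\rm b}$ and $p=\frac32$. We count this as a further case with $(m,k)=(4,2)$.

Write $\tr$ for the normalized trace on $\cK$ and $\|Y\|_2^2=\tr Y^*Y$. Write $\Tr_1Y$ and $Y^\Gamma$ for the partial trace and partial transpose on the first factor. Define
\[
p_l=1/\tr\Pi=p+O(1/l),\qquad B_0=p_l\Pi-1_\cK .
\]
The statistics of the particles will enter only through
\begin{equation}\label{e:B0}
\begin{gathered}
B_0^2=(p_l-2)B_0+(p_l-1)1_\cK,\\
\Tr_1B_0=0,\qquad \|B_0^\Gamma\|\le Cn/l .
\end{gathered}
\end{equation}
The first relation says that $\Pi$ is a projection. The second holds by Schur's lemma, since $\Tr_1B_0$ is traceless and commutes with the irreducible action of $U(l)$ on $\cH_{m-k}$. For the third, note that $\|X_j^\Gamma\|\le l^j$, which suffices for $j<k$. When $m=2k$ the terms $j=0,k$ of (\ref{e:Pi}) add up to $1_\cK/p$. They leave $O(1/l)1_\cK$ in $B_0$, and $\|1_\cK^\Gamma\|\le n$. In the singlet ensemble $B_0$ is a bounded multiple of the bosonic one.

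Now write $v=U\diag(d_a)U^*$, with $U$ Haar distributed on $U(n)$ and independent of the $d_a$. Put $\bU=U\otimes U$ if $m=2k$ and $\bU=U\otimes1$ otherwise, and set
\[
W^U=\bU^*W\bU,\qquad Q=\Pi^U,\qquad B=B_0^U .
\]
For $m=2k$ a \emph{diagonal} operator is one that is diagonal in the standard orthonormal basis $e_{ab}$ of $\cK$, where $a\le b$ (or $a<b$ if $\cK$ is antisymmetric). For $m<2k$ it is an operator $y\otimes1$ with $y$ diagonal. For real diagonal $\Lambda$ let
\[
H_\Lambda=p_lQ\Lambda Q\quad\text{on the range of }Q .
\]
We identify $V$ with $(p/p_l)H_\Lambda$, where $\Lambda_{ab}=d_a+d_b$ if $m=2k$ and $\Lambda=\diag(d_a)\otimes1$ otherwise.

\head{Sorting the Diagrams}Put $J=\lceil\log^2n\rceil$. Let $\cL\subset L^2(U(n))$ consist of the polynomials of degree at most $D=8J^3$ in the entries of $U$ and $\bar U$. A matrix depending on $U$ acts on vector-valued polynomials by multiplication, followed by orthogonal projection onto $\cL$. In this section operators are understood in this sense, and $\tO(x)$ denotes a quantity of norm at most $x\log^Cn$. We construct an orthogonal projection $\sP$ on $\cK\otimes\cL$ such that, for every deterministic diagonal $Y$,
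\begin{align}
\sP Y\sP&=(\tr Y)\sP+\tO(\|Y\|/n),\label{e:PYP}\\
\sP^\perp B\sP^\perp&=\tO(1/l).\label{e:PBP}
\end{align}

Suppose first that $m=2k$. Let $E_{ab}$ be the matrix units and $\partial_{ab}$ the generators of right translation, so that $\partial_{ab}U=UE_{ab}$ and $\partial_{ab}U^*=-E_{ab}U^*$. On $\mathbb C^n\otimes\mathbb C^n\otimes\cL$ define the self-adjoint operators
\[
P_i=-\frac1n\sum_{a,b}E_{ba}^{(i)}\otimes\partial_{ab},\qquad i=1,2,
\]
where the superscript names the factor. Under right translation $\cL$ is an orthogonal sum of subrepresentations of tensor products of at most $D$ copies of $\mathbb C^n$ and its conjugate. It therefore suffices to prove norm estimates on such a product. There $P_i$ has the familiar Jucys--Murphy form. Each copy of $\mathbb C^n$ contributes $-1/n$ times an exchange. Each conjugate copy $t$ contributes the projection $\Omega_{it}$ onto the vector $n^{-1/2}\sum_a|a\rangle_i|a\rangle_t$, which we think of as a bond from $i$ to $t$. Thus $P_i=\sum_t\Omega_{it}+\tO(1/n)$.

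For any $Y$ acting on the factors $1,2$ and for $t\ne t'$, contraction of indices gives
\begin{equation}\label{e:rules}
\begin{gathered}
\Omega_{1t}Y\Omega_{1t}=n^{-1}\Omega_{1t}\Tr_1Y,\\
\|\Omega_{1t}Y\Omega_{1t'}\|=\|Y^\Gamma\|/n,\qquad
\|\Omega_{1t}\Omega_{2t}\|=1/n .
\end{gathered}
\end{equation}
Summing over bonds, we find that $P_i^2-P_i$ and $[P_1,P_2]$ are $\tO(1/n)$, and that
\begin{equation}\label{e:one}
P_1YP_1=\frac{P_1\Tr_1Y}n+\tO\Big(\frac{\|Y\|+\|Y^\Gamma\|}n\Big).
\end{equation}

Next let $Y$ be any operator on $\cK$, so that $FY=YF=\pm Y$, and consider $\Omega_{1t}\Omega_{2u}Y\Omega_{1t'}\Omega_{2u'}$. If $t=u$ or $t'=u'$, its norm is at most $\|Y\|/n$. Otherwise there are three possibilities. If $\{t,u\}$ and $\{t',u'\}$ are disjoint, the norm is $\|Y\|/n^2$. If they share one element, we may use $F$ to assume $t=t'$, and the first two rules in (\ref{e:rules}) bound the norm by $\|Y\|/n$. If they coincide, the two orderings add up to $n^{-2}(\Tr Y)\Omega_{1t}\Omega_{2u}(1\pm F)$. Hence
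\begin{equation}\label{e:two}
P_1P_2YP_1P_2=(\tr Y)P_1P_21_\cK+\tO(\|Y\|/n).
\end{equation}

The operator $P=P_1+P_2$ commutes with $F$ and satisfies $P(P-1)(P-2)=\tO(1/n)$. Let $\sP$ be its spectral projection for $(\frac32,\infty)$. Up to $\tO(1/n)$ we have $\sP=P(P-1)/2=P_1P_2$, so (\ref{e:two}) proves (\ref{e:PYP}).

These estimates depend only on which representations occur. They therefore hold also, on polynomials of degree at most $D+2$, for the operators built from left translation,
\[
P_i'=\frac1n\sum_{a,b}E^{(i)}_{ba}\otimes\partial'_{ab},\qquad \partial'_{ab}U=E_{ab}U .
\]
Since $\sum E_{ba}\otimes\partial'_{ab}=\sum UE_{ba}U^*\otimes\partial_{ab}$, the Leibniz rule gives
\[
\bU^*P_i'\bU=1-P_i+F/n .
\]
So (\ref{e:one}) and (\ref{e:two}) remain true with $\bar P_i=1-P_i$ and $Y^U$ in place of $P_i$ and $Y$. By (\ref{e:B0}), $\bar P_1B\bar P_1=\tO(1/l)$. Multiplying by $F$ gives the same bound for every $\bar P_iB\bar P_j$. Now (\ref{e:PBP}) follows from
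\[
1-P_1P_2=\bar P_1+P_1\bar P_2=\bar P_2+\bar P_1P_2 .
\]

For $m<2k$ only $P_1$ is needed. We take for $\sP$ its spectral projection for $(\frac12,\infty)$. Then $\bU^*P_1'\bU=1-P_1$, and both claims follow from (\ref{e:one}) and (\ref{e:B0}).

We record one more consequence, valid on the symmetric square of $\mathbb C^n$ for any large $n$. Let $Y_s$ project onto the $e_{ab}$ with $a\le b\le s$. Applying (\ref{e:one}) to the projection onto $s$ coordinates of one factor gives $P_iY_s=\tO(\sqrt{s/n})$. We may therefore insert $\bar P_1\bar P_2$ next to $Y_s$ with this error. By (\ref{e:two}), every deterministic $W$ with $\tr W=0$ satisfies
\begin{equation}\label{e:small}
Y_sW^UY_s=\tO\big(\sqrt{s/n}\,\|W\|\big).
\end{equation}

Finally, such bounds carry over to the random matrices themselves. Let $M$ be a polynomial of degree at most $J$ in $B$ (or $W^U$), with deterministic matrices between the factors. Let $\mathsf M$ be the same expression acting on $\cK\otimes\cL$. Then
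\[
\mathbb E\Tr(M^*M)^{J^2}\le n^2\|\mathsf M\|^{2J^2},
\]
because the degree, starting from a constant vector, never exceeds $D$. By Markov's inequality $\|M\|\le e\|\mathsf M\|$ outside an event of probability $e^{-c\log^4n}$. We call events of this size \emph{rare}, and write $M\prec x$ if $\|M\|\le x\log^Cn$ outside a rare event.

\head{The Resolvent}Fix $\theta<1$. Let $A$ be a deterministic complex diagonal operator with
\begin{equation}\label{e:hyp}
\tr A=0,\quad (p_l-1)\|A\|_2^2\le\theta^2,\quad \|A\|\le K,
\end{equation}
where $1\le K\le l^{9/10}$. Decompose operators into blocks with respect to $\sP,\sP^\perp$. By (\ref{e:PYP}) applied to $Y^*Y$ and $YY^*$,
\begin{equation}\label{e:YP}
\|Y\sP\|,\ \|\sP Y\|\le\|Y\|_2+\epsilon\|Y\|,\qquad \epsilon=l^{-1}\log^Cn .
\end{equation}
By (\ref{e:B0}) and (\ref{e:PBP}), $\|B\sP^\perp\|^2\le p_l-1+o(1)$. The norms of the blocks of $A$ and $B$ are thus bounded by the entries of
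\[
\mathsf a=\begin{pmatrix}\epsilon&\alpha\\ \alpha&K\end{pmatrix},\qquad
\mathsf b=\begin{pmatrix}p_l&\beta\\ \beta&\epsilon\end{pmatrix},
\]
with $\alpha,\beta\le C$ and $\alpha\beta\le\theta+o(1)$. The diagonal entries of $\mathsf{ba}$ are at most $\theta+o(1)$. Its off-diagonal entries are at most $CK$ and $C\epsilon$, and $K\epsilon\to0$. With $\kappa=(1+\theta)/2$ we obtain, entry by entry,
\[
(\mathsf{ba})^j\le C\kappa^j\begin{pmatrix}1&K\\ \epsilon&1\end{pmatrix},\quad
(\mathsf{ba})^j\mathsf b\le C\kappa^j\begin{pmatrix}K&1\\ 1&\epsilon\end{pmatrix}.
\]

Outside a rare event the random matrix $BA$ therefore satisfies
\begin{equation}\label{e:pow}
\|(BA)^j\|\le CK\kappa^j\qquad(j\le J),
\end{equation}
and has spectral radius less than one. The matrices
\[
T=(1-BA)^{-1}B,\qquad T_J=\sum_{j<J}(BA)^jB
\]
then differ by $(BA)^JT$, which is smaller than any power of $1/n$. Summing the block bounds and using (\ref{e:YP}), we find for deterministic diagonal $Y,Y'$ that
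\begin{align}\label{e:key}
YTY'\prec{}&K\|Y\|_2\|Y'\|_2+\|Y\|_2\|Y'\|\notag\\
&+\|Y\|\|Y'\|_2+l^{-1}\|Y\|\|Y'\| .
\end{align}

To connect $T$ with $H_\Lambda$, take $\omega$ with $\operatorname{Re}\omega>\max\Lambda$ and define
\begin{equation}\label{e:defs}
\begin{gathered}
R=(\omega-\Lambda)^{-1},\qquad g_l=\tr R,\qquad A=R/g_l-1,\\
z_l=p_l\omega-(p_l-1)/g_l .
\end{gathered}
\end{equation}
Direct substitution gives
\begin{align*}
z_l-H_\Lambda&=g_l^{-1}\,Q\,\frac{1-(p_l-1)A}{1+A}\,Q,\\
1-BA&=Q^\perp(1+A)+Q\big(1-(p_l-1)A\big).
\end{align*}
Suppose that $1-BA$ is invertible and $\xi=Q\xi$. By the second line, $g_l(1+A)(1-BA)^{-1}\xi$ lies in the range of $Q$, and by both lines $z_l-H_\Lambda$ maps it to $\xi$. Using $p_lQ=1+B$ we get
\begin{equation}\label{e:res}
p_lQ(z_l-H_\Lambda)^{-1}Q=R+g_l^{-1}RTR .
\end{equation}
If $\omega$ is real and $BA$ has spectral radius less than one, the same argument applies to $tA$ for $0\le t\le1$. It gives a path of invertible Hermitian matrices from $g_l^{-1}Q$ to $z_l-H_\Lambda$, so that
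\begin{equation}\label{e:upper}
H_\Lambda<z_l .
\end{equation}

\head{The Level Density and its Edge}Let $\sigma$ be the semicircle law on $[-2,2]$. Put $\nu=\sigma$ if $m<2k$, and let $\nu$ be the classical convolution $\sigma*\sigma$ if $m=2k$. The distribution of the entries of $\Lambda$ tends to $\nu$, and $\max\Lambda$ tends to its upper endpoint $L\in\{2,4\}$. Define
\[
g(\omega)=\int\frac{\nu(dt)}{\omega-t},\qquad z(\omega)=p\omega-\frac{p-1}{g(\omega)} .
\]
There is a positive measure $\tau$ on $[-L,L]$ with $1/g(\omega)=\omega-\int\tau(dt)/(\omega-t)$, so
\begin{equation}\label{e:zp}
z'(\omega)=1-(p-1)\int\frac{\tau(dt)}{(\omega-t)^2}
\end{equation}
increases to $1$ on $(L,\infty)$. Put
\[
\omega_*=\inf\{\omega>L:z'(\omega)>0\},\qquad E=z(\omega_*).
\]

Condition on the $d_a$ and fix $\omega>\omega_*$. Then
\[
(p_l-1)\|A\|_2^2\to(p-1)(-g'/g^2-1)=1-z'(\omega)<1,
\]
so (\ref{e:hyp}) holds with a constant $K$. Letting $\omega\downarrow\omega_*$ in (\ref{e:upper}) gives $\lambda_1\le E+o(1)$ in probability. By (\ref{e:key}), $YTY\prec1/l$ for every minimal diagonal projection $Y$. Hence $\tr RTR\to0$. Taking the trace of (\ref{e:res}), the level density converges to the law whose Cauchy transform $G$ satisfies $G(z(\omega))=g(\omega)$. This is the free convolution power $\nu^{\boxplus p}$ \cite{ns}. For $(m,k)=(4,2)$ and $p=3$ its normalized fourth, sixth and eighth moments are $13/6$, $73/12$ and $2107/108$, in agreement with \cite{sm}.

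The nature of the edge depends on the sign of $z'(L)$. For $\nu=\sigma$ we have $\tau=\sigma$ and $z'(2)=-\infty$. For $\nu=\sigma*\sigma$ the moment of order $2j$ is the product of the $j$th and $(j+1)$st Catalan numbers, so
\[
g(\omega)=\frac\omega2\Big[1-{}_2F_1\big(-\tfrac12,\tfrac12;2;16/\omega^2\big)\Big].
\]
By Gauss's summation formula, this hypergeometric function has value $8/(3\pi)$ and derivative $-2/(3\pi)$ at argument $1$. Thus $g(4)=2-16/(3\pi)$ and $g'(4)=\frac12-2/\pi$, and
\begin{equation}\label{e:Z}
\begin{gathered}
Z:=z'(4)=p-(p-1)\chi,\\
\chi=\frac{9\pi(4-\pi)}{8(3\pi-8)^2}=1.49451\ldots
\end{gathered}
\end{equation}
So $Z>0$ exactly when $p<p_c=\chi/(\chi-1)=3.022\ldots$. On the line $m=2k$ the spinless ensembles have $p=3,10,35,\dots$. Therefore $\omega_*=L$ for $(m,k)=(4,2)$, including the singlet ensemble, and $\omega_*>L$ in all other cases.

To read off the density we use the following fact \cite{bb}. The function
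\[
y(x)=\inf\Big\{y>0:(p-1)\int\frac{\tau(dt)}{(x-t)^2+y^2}\le1\Big\}
\]
is continuous, and $z$ maps the region above its graph conformally onto the upper half-plane, extending to a homeomorphism of the closures. Since $\nu$ has a H\"older density, $g$ is continuous up to the real axis. So $\nu^{\boxplus p}$ has a continuous density $\rho$, given at $\omega=x+iy(x)$ by
\[
\rho(z(\omega))=-\frac{\operatorname{Im}g(\omega)}\pi=\frac{p\,|g(\omega)|^2y(x)}{\pi(p-1)} .
\]
If $\omega_*>L$, then $z$ is analytic at $\omega_*$ with $z'=0$ and $z''>0$ there, and $\rho$ has a square-root edge at $E$.

If $Z>0$, take $x=4-s$ with $s\downarrow0$. Near $4$ the density of $\nu$ is $\asymp(4-t)^2$, and so is that of $\tau$, which differs by the factor $|g|^{-2}$. Thus $y=y(x)$ is positive and tends to $y(4)=0$, and the inequality defining it is an equality. By dominated convergence the region $|t-x|>s/2$ contributes $1-Z+o(1)$ to its left side. The remaining region contributes an amount $\asymp s^2y^{-1}\arctan(s/2y)$, which must tend to $Z$. Hence $y\asymp s^2$. Moreover
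\[
\frac{E-z(\omega)}{4-\omega}=1-(p-1)\int\frac{\tau(dt)}{(4-t)(\omega-t)},
\]
and by Cauchy--Schwarz the last term has modulus at most $\sqrt{1-Z}$. So $E-z(\omega)\asymp s$ and the edge is quadratic. In both cases $E$ lies in the support, whence $\lambda_j\to E$ for each fixed $j$.

Finally, suppose $\omega_*>L$ and fix $0<t<(\omega_*-L)/2$. Raising one level $d_a$ by $t$ changes a fraction $O(1/n)$ of the entries of $\Lambda$ and keeps $\max\Lambda$ below $\omega_*$. Our upper bound still applies, simultaneously for all $a$, and gives $V+t\cN_a\le E+o(1)$. Therefore $t\langle\Psi_j,\cN_a\Psi_j\rangle\le E-\lambda_j+o(1)$. Collecting these results gives the following.

\begin{theorem}\label{t:edge}
Consider spinless fermions or bosons with fixed $2\le k<m\le2k$, or the singlet ensemble. As $l\to\infty$, the empirical eigenvalue distribution of $V$ converges weakly to $\nu^{\boxplus p}$ and $\lambda_j\to E$ for every fixed $j$, both in probability.

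If $(m,k)=(4,2)$, then
\[
E=4p-\frac{3\pi(p-1)}{6\pi-16},\qquad \rho(E-s)\asymp s^2\quad(s\downarrow0).
\]
In all other cases $\rho(E-s)\asymp s^{1/2}$, and for every fixed $j$ we have $\max_a\langle\Psi_j,\cN_a\Psi_j\rangle\to0$ in probability.
\end{theorem}

\head{Four Particles}From now on $(m,k)=(4,2)$, so that $Z>0$ and $l\asymp n^{1/2}$. We must locate levels to an accuracy $o(n^{-2/3})$, whereas the error $1/l$ in (\ref{e:key}) is much larger. We show that, on the states that matter, this error is close to a deterministic multiple of the identity.

Define $\gamma_a$ by $\sigma([\gamma_a,2])=a/n$ and put $x_a=2-\gamma_a\asymp(a/n)^{2/3}$. Set
\[
r=\lceil n^{2/5}\rceil,\qquad r'=\lceil n^{1/2}\rceil,\qquad \delta=x_r\asymp n^{-2/5}.
\]
For $q\in\{r,r'\}$, and with $a\vee q=\max(a,q)$, introduce the reference levels
\[
\gamma^{(q)}_a=\gamma_{a\vee q}-\delta\,1_{a>n-r},\qquad
\Lambda^{(q)}_{ab}=\gamma_a^{(q)}+\gamma_b^{(q)} .
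\]
Making the first $q$ levels equal gives a $U(q)$ symmetry. Lowering the last $r$ leaves room for the fluctuations at the opposite edge. Let $I_q$ be the indicator of the pairs $a\le b$ with $a\le q$ or $b>n-q$, and define diagonal weights
\begin{equation}\label{e:w}
w^{(q)}_{ab}=\frac{x_qI_q(a,b)}{x_b\,x_{b\vee q}},\qquad \tr w^{(q)}\le Cx_q^2 .
\end{equation}
The bound follows on summing over $b$, since there are $\min(b,q)$ choices of $a\le q$. The pairs with $b>n-q$ add only $O(x_qq/n)$.

Use $R,g_l,A,z_l,T$ for the quantities attached to $\Lambda^{(r)}$ by (\ref{e:defs}), and $R',A',T'$ for those attached to $\Lambda^{(r')}$. On the complex disc $|\omega-4|\le\delta$ we have $|R_{ab}|\le1/x_{b\vee r}$ and $|R'_{ab}|\le1/x_{b\vee r'}$. As $\max(s,t)^{-4/3}$ is integrable on the unit square, dominated convergence gives, uniformly on the disc,
\begin{equation}\label{e:lim}
g_l\to g(4),\quad (p_l-1)\|A\|_2^2\to1-Z,\quad \frac{dz_l}{d\omega}\to Z,
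\end{equation}
and likewise for $\Lambda^{(r')}$. So (\ref{e:hyp}) and (\ref{e:key}) hold for both $A$ and $A'$ with $K=Cn^{2/5}$. Define
\[
\hat\mu=\Tr(Y_rT_J)/\Tr Y_r,\qquad \mu=\mathbb E\hat\mu .
\]
The matrix $T_J$ and its first derivatives in $U$ are always bounded by $e^{C\log^3n}$, so rare events do not affect the expectations below. By (\ref{e:key}), $\hat\mu\prec n^{-1/2}$. Hence $\mu(\omega)$ is analytic and $\tO(n^{-1/2})$ on the disc, and it is real for real $\omega$. In the next three steps $\omega$ is real, and all estimates are uniform in $|\omega-4|\le\delta$.

The first step is to prove
\begin{equation}\label{e:block}
Y_s(T-\hat\mu)Y_s\prec n^{-3/4}\sqrt s\qquad(s\le r').
\end{equation}
By (\ref{e:key}), $Y_{r'}T'Y_{r'}\prec n^{-1/2}$. Let $\mu'$ be the mean eigenvalue of this block. Multiplying $U$ on the right by an independent Haar element $W$ of $U(r')\oplus1$ preserves its law and conjugates $T'$ by $W\otimes W$. Conditioning on $U$ and applying (\ref{e:small}) in dimension $r'$ gives
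\[
Y_s(T'-\mu')Y_s\prec n^{-1/2}\sqrt{s/r'}\le n^{-3/4}\sqrt s .
\]
To pass to $T$ we use $T-T'=T(A-A')T'$. We have $0\le R-R'\le2w^{(r')}$, so $\tr|A-A'|\le Cn^{-2/3}$. Thus $Y=|A-A'|^{1/2}$ satisfies $\|Y\|_2\le Cn^{-1/3}$ and $\|Y\|\le Cn^{1/5}$. By (\ref{e:key}), both $Y_sTY$ and $YT'Y_s$ are $\prec n^{-3/10}$. Hence
\[
Y_s(T-T')Y_s\prec n^{-3/5}\le n^{-3/4}\sqrt r .
\]
This proves (\ref{e:block}) for $r\le s\le r'$ with $\mu'$ in place of $\hat\mu$. The case $s=r$ gives $\hat\mu-\mu'\prec n^{-3/4}\sqrt r$, so $\mu'$ may be replaced by $\hat\mu$. A second application of (\ref{e:small}), now to the traceless part of $Y_rTY_r$ in dimension $r$, proves (\ref{e:block}) for $s<r$.

The second step is to prove
\begin{equation}\label{e:var}
\operatorname{Var}\hat\mu=\tO(n^{-9/5}).
\end{equation}
On a representation of highest weight $f\ne0$, the Casimir operator $\sum\partial_{ab}\partial_{ba}$ equals $\sum_if_i^2+\sum_{i<j}(f_i-f_j)\ge n$. This gives the Poincar\'e inequality
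\[
\operatorname{Var}\hat\mu\le\frac1n\,\mathbb E\sup_{\|h\|_{\rm HS}=1}|\partial_h\hat\mu|^2,
\]
where $\partial_h=\sum h_{ab}\partial_{ab}$ and $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert--Schmidt norm. With $\hat h=h\otimes1+1\otimes h$ we have $\partial_hB=[B,\hat h]$, and so
\[
\partial_hT=T\hat h(1+AT)-(1+TA)\hat hT .
\]
By (\ref{e:pow}), $\partial_h(T-T_J)$ is smaller than any power of $1/n$. Let $Y^{(i)}$ project onto the $e_{ab}$ with $i\in\{a,b\}$. From (\ref{e:key}) we get $Y_rTY^{(i)}\prec n^{-1/2}$ and $ATY_r\prec1$. Decomposing the second factor of $h\otimes1$ in the standard basis, we obtain for all $h$ with $\|h\|_{\rm HS}=1$ at once
\begin{gather*}
\|Y_rT\hat h\|_{\rm HS}^2\le4\sum_i\|Y_rTY^{(i)}\|^2\prec1,\\
\|(1+AT)Y_r\|_{\rm HS}\prec r .
\end{gather*}
The second term of $\partial_hT$ is handled by taking adjoints. Since $\Tr Y_r\asymp r^2$, we conclude that $\partial_h\hat\mu\prec1/r$, which proves (\ref{e:var}).

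The third step combines these bounds. Put $w=w^{(r)}$, so that $\|w\|\le Cn^{2/3}$. Split $w$ into $O(\log n)$ pieces $w_s$ supported on $s/2<b\le s\le r'$, and a piece $w_\infty$ supported on $b>r'$. By (\ref{e:w}),
\[
s\|w_s\|\le Cr/\delta\le Cn^{4/5},\qquad \|w_\infty\|\le Cn^{4/15}.
\]
In $\sqrt w(T-\hat\mu)\sqrt w$, a term with two of the pieces $w_s$ is $\prec n^{1/3}n^{-3/4}n^{2/5}=n^{-1/60}$, by (\ref{e:block}) at the larger $s$. The terms involving $w_\infty$ are, by (\ref{e:key}) and (\ref{e:w}),
\[
\prec K\delta^2+n^{1/3}\delta+n^{-1/2+1/3+2/15}\le Cn^{-1/30}.
\]
By (\ref{e:var}), $|\hat\mu-\mu|\le n^{-3/4}$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{e:weighted}
\sqrt w\,(T-\mu)\sqrt w=\tO(n^{-1/60}).
\end{equation}

\head{The Lowest Levels and their Eigenstates}Put $\eta=1/200$. Call a deterministic real diagonal $\Lambda$ \emph{admissible} if $\Delta=\Lambda-\Lambda^{(r)}$ satisfies
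\[
0\le\Delta\le3\delta I_r,\qquad|\Lambda_{ab}-\gamma_a-\gamma_b|\le n^{-2/3+\eta}.
\]
By (\ref{e:upper}), $H_{\Lambda^{(r)}}<z_l$. By the Birman--Schwinger principle and (\ref{e:res}), the number of eigenvalues of $H_\Lambda$ above $z_l$ then equals the number of negative eigenvalues of $1-\sqrt\Delta(R+g_l^{-1}RTR)\sqrt\Delta$. Multiplying by $R^{-1/2}$ on both sides preserves this number and gives
\[
\mathcal M=\omega-\Lambda-g_l^{-1}STS,\qquad S=\sqrt{\Delta R}.
\]

Let $\mathsf x$ be the diagonal operator with entries $x_b$. Since $S^2\le3w\mathsf x$, the estimate (\ref{e:weighted}) bounds $\pm S(T-\mu)S$ by $\tO(n^{-1/60})\mathsf x$. For the remaining term $\mu S^2$ put $R_0=(\omega-2\gamma_r)^{-1}$. When $b\le r$ we have $S^2_{ab}=(2\delta-4+\Lambda_{ab})R_0$. When $b>r$, both $S^2_{ab}$ and $2\delta R_0$ are bounded and $x_b\ge\delta$. In either case $|S^2_{ab}-2\delta R_0|\le Cn^\eta x_b/\delta$. As $\mu/\delta=\tO(n^{-1/10})$, we have with probability $1-o(1)$
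\begin{equation}\label{e:sand}
\begin{gathered}
\pm\big(\mathcal M-(\tilde\omega-\Lambda)\big)\le n^{-1/70}\mathsf x,\\
\tilde\omega:=\omega-2\delta R_0\mu/g_l .
\end{gathered}
\end{equation}

The function $\tilde\omega-\omega$ is analytic and $\tO(n^{-1/2})$ on the disc. Cauchy's estimate gives $d\tilde\omega/d\omega=1+o(1)$ for $|\omega-4|\le\delta/2$. So $z_l=\phi(\tilde\omega)$ defines a deterministic function $\phi$ on $[4-\delta/4,4+\delta/4]$, independent of $\Lambda$. By (\ref{e:lim}), $\phi'=Z+o(1)$ uniformly and $\phi(4)\to E$.

Fix $j$ and let $\Lambda_{(j)}=4+O(n^{-2/3+\eta})$ be the $j$th largest entry of $\Lambda$. Because $x_b\le4-\Lambda_{ab}+n^{-2/3+\eta}$, the $j$th largest entries of $\Lambda\pm n^{-1/70}\mathsf x$ are $\Lambda_{(j)}+o(n^{-2/3-\eta})$. Count the negative eigenvalues of $\mathcal M$ by (\ref{e:sand}) at the two points $\tilde\omega=\Lambda_{(j)}\pm n^{-2/3-\eta}$. There are fewer than $j$ at the upper point and at least $j$ at the lower one. Thus
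\begin{equation}\label{e:loc}
\lambda_j(H_\Lambda)=\phi(\Lambda_{(j)})+O(n^{-2/3-\eta})
\end{equation}
with probability $1-o(1)$, uniformly over admissible $\Lambda$.

We now need two facts about the GUE. First, with probability $1-o(1)$ every $a$ satisfies \cite{eyy}
\[
|d_a-\gamma_a|\le n^{-2/3+\eta/2}\min(a,n+1-a)^{-1/3}.
\]
Second, the variables $n^{2/3}(d_a-2)$ converge in finite-dimensional distributions to the points $\xi_1>\xi_2>\dots$ of the Airy process, any finitely many of which have a joint density \cite{tw}.

Condition on the $d_a$, and replace $d_a$ by $\gamma_a$ for $r/2<a\le n-r$. By the first fact this changes $V$ by $o(n^{-2/3})$ in norm and makes $\Lambda$ admissible, with $\Delta_{ab}\ge c\delta$ for $a\le r/2$. By the second, $n^{2/3}(\Lambda_{(j)}-4)$ is tight. With $E_l=(p/p_l)\phi(4)$, formula (\ref{e:loc}) gives, in probability,
\begin{equation}\label{e:lev}
\lambda_j=E_l+Z(\Lambda_{(j)}-4)+o(n^{-2/3}).
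\end{equation}

The eigenvectors follow by perturbing this formula. Let $(a_j,b_j)$ be the pair with the $j$th largest sum $d_a+d_b$, so that $a_j\le b_j\le j$. For fixed $a,b,i$, let $Y$ be either $|e_{ab}\rangle\langle e_{ab}|$ or the diagonal operator that counts how often $i$ occurs in a pair. In the second case $pQYQ=\cN_i$. For fixed $t>0$, adding $\pm tn^{-2/3}Y$ to $\Lambda$ preserves admissibility, so (\ref{e:lev}) applies to the perturbed matrices too.

The sums $\xi_a+\xi_b$ with $a\le b$ are almost surely distinct. The perturbation therefore preserves the order of the first $j+1$ sums, with a limiting probability that tends to one as $t\to0$. On that event it changes $\lambda_1+\dots+\lambda_j$ by
\[
\pm tn^{-2/3}Z\sum_{u\le j}Y_{a_ub_u}+o(n^{-2/3}).
\]
By Ky Fan's variational principle the change is at least $\pm tn^{-2/3}p\sum_{u\le j}\langle\Psi_u,Y\Psi_u\rangle$. Using both signs, and subtracting the result for $j-1$, we find
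\[
p\langle\Psi_j,Y\Psi_j\rangle-ZY_{a_jb_j}\to0
\]
in probability.

Let $\Phi_{ab}$ be the normalized state $\psi_a^\dagger\psi_b^\dagger|0\rangle$. Under our identifications it is $Qe_{ab}/\|Qe_{ab}\|$. Moreover $p_l\|Qe_{ab}\|^2=1+\langle e_{ab},Be_{ab}\rangle\to1$, by (\ref{e:key}) with $A=0$. This completes the proof of our main result.

\begin{theorem}\label{t:pair}
Let $(m,k)=(4,2)$. Consider spinless fermions or bosons, for which $Z=3-2\chi\approx0.01096$, or the singlet ensemble, for which $Z=(3-\chi)/2\approx0.75274$. List the pairs $a_j\le b_j$ in decreasing order of $d_{a_j}+d_{b_j}$. There are deterministic numbers $E_l\to E$ such that for all fixed $i,j$, in probability as $l\to\infty$,
\begin{gather*}
n^{2/3}\big[\lambda_j-E_l-Z(d_{a_j}+d_{b_j}-4)\big]\to0,\\
|\langle\Phi_{a_jb_j},\Psi_j\rangle|^2\to Z,\\
\langle\Psi_j,\cN_i\Psi_j\rangle-Z(1_{i=a_j}+1_{i=b_j})\to0 .
\end{gather*}
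In particular, the variables $n^{2/3}(\lambda_j-E_l)/Z$ converge in finite-dimensional distributions to the decreasing rearrangement of $(\xi_a+\xi_b)_{a\le b}$, and $n^{2/3}(\lambda_1-E_l)/(2Z)$ converges to the GUE Tracy--Widom law.
\end{theorem}

\head{Conclusions}We have shown that the threshold $2k=m$, found in the moments, contains a point where the edge of the embedded GUE differs from that of the canonical ensembles. For four particles with two-body forces the ground-state energy fluctuates on the scale $n^{-2/3}\asymp N^{-1/3}$. The low-lying levels obey linear relations in the limit. For instance $2\lambda_2-\lambda_1$ is again a level, which has probability zero in the Airy process. The ground state has weight $Z$ on the condensate $(\psi_1^\dagger)^2|0\rangle$. The squared norm of this vector is $2p\|Qe_{11}\|^2\to2$, so Theorem~\ref{t:pair} also shows that $\psi_1\Psi_1$ becomes parallel to $u_1$. Removing the most strongly bound pair from the four-particle ground state thus leaves the two-particle ground state. This is an analogue of the pair-transfer collectivity seen in \cite{jbdt}, obtained here without rotational or time-reversal symmetry.

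For spinless particles the effect rests on the narrow inequality $3<p_c$. For fermions $p_l=3+12/l+O(l^{-2})$ falls below $p_c$ only when $l$ is several hundred, far beyond the values $l\le28$ simulated in \cite{carro}. The singlet ensemble should be much easier to test numerically. We have not determined the fluctuations at the square-root edges, and our results do not cover $m>2k$ or the orthogonal and rotationally invariant ensembles. It remains open whether clustered ground states also occur at the further division points $3k=m,4k=m,\dots$ identified in \cite{sm}.

\end{document}
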